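# ITERATED PACKING AND EXACT PRIVACY THRESHOLDS FOR LONG-RANGE GEODESIC REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much of a geodesic regression model can be released under $\mu$-Gaussian differential privacy (GDP) when the fitted geodesics have large length $L$. The response lies on a Hadamard manifold with regular exponential volume growth at rate $h$. The footpoint is known, the noise is regular and of fixed scale, $\mu$ is bounded, and the sample size $n$ is polynomial in $L$. For finite designs and queries that satisfy a metric-entropy condition, we determine an exact threshold $c^*$. If $\mu n/\sqrt L\to c>c^*$, the fitted responses can be located within bounded distance. If $c<c^*$, no GDP procedure locates them within $o(L)$. The lower bound iterates the packing argument along an ordering of the design points, and a mechanism built from the same recursion attains it. A single packing step can miss $c^*$ by a factor arbitrarily close to two, and never by more. We verify the entropy condition for one positive predictor, and for several predictors in hyperbolic space with nearly orthonormal shooting vectors, where the threshold involves the matroid of the design. For one predictor uniform on $[0,L]$ and $\mu^2n^2/(hL)\to\beta$, the recoverable fraction of the geodesic is $1-(1-e^{-\beta})/\beta$.

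## 1 INTRODUCTION

Geodesic regression describes a manifold-valued response through a footpoint and one shooting vector per predictor (Fletcher, 2013; Kim et al., 2014). Private procedures are available for Fréchet means (Reimherr et al., 2021; Jiang et al., 2026) and for the regression parameters (Kulkarni & Soto, 2025). Anonymous (2027) obtains Wald regions and pointwise regions for the fitted curve from a single GDP release. That paper shows that privacy is asymptotically free when the predictors are bounded and the parameter neighborhood is fixed.

These results leave open how far such guarantees extend as the geodesics become long. Hadamard manifolds are the natural test case because they have no cut locus. The sensitivity bounds of Kulkarni & Soto (2025) grow exponentially with the data radius under negative curvature, but they concern one mechanism. We ask what any mechanism can achieve. Without privacy the answer is immediate, since one observation at a design point locates the mean response there within $O_p(1)$.

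The difficulty is that observations reveal different, overlapping parts of the parameter. An early observation says little about the far end of a geodesic, and an observation in one predictor direction only partly constrains the others. The usual packing argument treats all unknown parts at once. Under GDP this loses information, because the cost of changing a record depends on how rare the event under study already is. We reveal the parameter in stages and follow one event through all of them.

Our contributions, under the assumptions of Section 2.3, are the following.

- We prove an iterated packing bound and give a matching mechanism. Together they determine the exact threshold for finite designs that have an entropy profile (Theorem 1).
- We show that ordinary packing is within a factor two of this threshold, and that two is best possible (Corollary 1).
- We compute the profile for one positive predictor, and for several predictors in hyperbolic space with nearly orthonormal shooting vectors (Theorem 2). In the second case, volume entropy alone does not determine the threshold.
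- For one nonnegative predictor with a continuous design, we find the leading-order minimax radius of private pointwise confidence regions (Theorem 3).

The closest work is Anonymous (2027), whose model and privacy notion we use; it gives no lower bounds. Packing arguments appear in Hardt & Talwar (2010) for pure privacy and in Bun & Steinke (2016) for concentrated privacy. Ghazi et al. (2022) and Dharangutte & Sanyal (2026) pack paths in trees and obtain bounds up to constants. Our algorithm is an exponential mechanism (McSherry & Talwar, 2007) with a score in the spirit of inverse sensitivity (Asi & Duchi, 2020). Its failure output, and its use of the fact that few candidates are well supported, follow the choosing mechanism of Beimel et al. (2013). To our knowledge, the recursion, its optimality and the resulting thresholds are new.

Section 2 sets out the model and the mechanism. Section 3 states the results, Section 4 works out examples, and Section 5 concludes. The proofs are in the Appendix.

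## 2 METHODOLOGY

### 2.1 LONG-RANGE GEODESIC REGRESSION AND ENTROPY PROFILES

Let $(\mathcal M,\rho)$ be a $d$-dimensional Hadamard manifold with a known footpoint $o$. Identify $T_o\mathcal M$ with $\mathbb R^d$. For $k$ predictors the model is
$$\gamma_V(x)=\mathrm{Exp}_o(Vx),\qquad V\in\Theta=\Theta_L\subset\mathbb R^{d\times k}.$$
We observe i.i.d. records $(X_i,Y_i)$, $i\le n$, with $Y\mid X\sim P_{\gamma_V(X)}$. The law of $X$ is known and does not depend on $V$.

Fix nonzero points $x_j\in\mathbb R^k$ indexed by a finite set $I=[J]\cup Q$. The points $Lx_j$ with $j\in[J]$ form the design, and those with $j\in Q$ are the queries. For $S\subseteq I$, write
$$\Gamma_S(V)=(\gamma_V(Lx_j))_{j\in S}\in\mathcal M^S,$$
and give $\mathcal M^S$ the maximum metric. The target is $\Gamma_Q(V)$. A region has *size at most $N$* if $N$ unit balls cover it.

**Definition 1 (Entropy profile).** A nondecreasing submodular function $f$ on subsets of $I$, with $f(\varnothing)=0$, is an *entropy profile* if the following hold for each fixed $R$, uniformly in $S\subseteq S'\subseteq I$ and $y\in\mathcal M^S$.

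- (P1) Every 1-separated subset of $\{\Gamma_{S'}(V):V\in\Theta,\ \rho(\Gamma_S(V),y)\le R\}$ has at most $e^{L(f(S')-f(S))}L^{O(1)}$ points.
- (P2) If $f(S')=f(S)$, the set in (P1) has diameter $O(1)$.
- (P3) $\Gamma_I(\Theta)$ has a 1-separated subset with at least $e^{Lf(I)}L^{-O(1)}$ points.

Put $H(S)=f(S\cup Q)-f(S)$. This is the entropy left in the target once the responses at $S$ are known. By submodularity, $H$ is nonincreasing.

### 2.2 THE RECURSION AND A PRIVATE ESTIMATOR

Let $\Phi$ be the standard normal distribution function, and put $\Psi_a(p)=\Phi(\Phi^{-1}(p)+a)$. For $a\ge0$ this function is increasing and concave.

**Definition 2 (GDP; Dong et al., 2022).** A mechanism $\mathcal A$ is $\mu$-GDP if
$$\Pr\{\mathcal A(D')\in A\}\le\Psi_\mu(\Pr\{\mathcal A(D)\in A\})$$
for all events $A$ and all datasets $D,D'$ that differ by replacing one record.

By concavity, the inequality extends to expectations of $[0,1]$-valued tests. Iterating it gives the same bound with $\Psi_{b\mu}$ for datasets that differ in $b$ records.

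Take masses $m\in[0,\infty)^J$, a set $S\subseteq[J]$ and an ordering $j_1,j_2,\dots$ of $S$. With $S_i=\{j_1,\dots,j_i\}$, define
$$z_0=0,\qquad z_i=\Big(\sqrt{z_{i-1}^2+2\{H(S_{i-1})-H(S_i)\}}-m_{j_i}\Big)_+ .\tag{1}$$
Let $z_S(m)$ be the largest final value over all orderings of $S$, and write $z=z_{[J]}$. Informally, $z_i$ measures the rarity of a correct answer on the normal quantile scale. New entropy adds to it in quadrature, while new records subtract from it linearly.

For a constant $\epsilon>0$, let $\tilde z_S$ and $\tilde z$ be the same functions with $H$ replaced by $(1+\epsilon)LH$. Set
$$\Lambda=L^{1/4},\qquad g(y)=\sqrt{y^2+\Lambda^2}-\Lambda .$$

**Algorithm 1** Private estimation from the packing recursion

**Require:** data, budget $\mu$, constants $\epsilon,\eta\in(0,1)$ and $R>0$.

1. Fix a maximal 1-separated subset $U$ of $\Gamma_Q(\Theta)$, and put $\mu'=(1-\eta)\mu$.
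2. Say that a record at $Lx_j$ *supports* $V$ if its response is within $R$ of $\gamma_V(Lx_j)$. Let $N_j(V)$ be $\mu'$ times the number of records at $Lx_j$ that support $V$.
3. For $u\in U$, compute $Z(u)=\min\{\tilde z(N(V)):V\in\Theta,\ \rho(\Gamma_Q(V),u)\le1\}$.
4. Give $u$ the weight $\pi(u)=e^{-g(Z(u))^2/2}$, and give a failure symbol $\perp$ the weight $1/L$.
5. Output $\hat u\in U\cup\{\perp\}$ with probability proportional to its weight.

The function $g$ flattens the weights of the best candidates. This makes the privacy guarantee exact for events of moderate probability.

### 2.3 ASSUMPTIONS

All limits are as $L\to\infty$. The manifold, the noise and the points $x_j$ are fixed.

**Assumption 1 (volume growth).** For some $h>0$, $\log\operatorname{vol}B(q,r)=hr+O(\log r)$ as $r\to\infty$, uniformly in $q\in\mathcal M$.

**Assumption 2 (noise).** $\sup_qP_q\{y:\rho(y,q)>R\}\to0$ as $R\to\infty$, and $\mathrm{TV}(P_q,P_{q'})\le C\rho(q,q')$.

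**Assumption 3 (scaling).** $\mu=O(1)$ and $n=L^{O(1)}$.

**Assumption 4 (identified profile).** An entropy profile exists, with $f(Q)>0$ and $H([J])=0$.

Assumption 1 holds for hyperbolic space $\mathbb H^d$, with $h=d-1$. It also holds for affine-invariant $\mathrm{SPD}(q)$, $q\ge2$, and for universal covers of closed nonflat manifolds of nonpositive curvature (Knieper, 1997). Assumption 2 covers uniform noise on a ball of fixed radius in a symmetric space, and wrapped Gaussian noise in $\mathbb H^d$. The condition $H([J])=0$ says that the design determines the target when privacy is not required.

## 3 THEORETICAL RESULTS

### 3.1 THE EXACT THRESHOLD FOR FINITE DESIGNS

Suppose $\Pr(X=Lx_j)=w_j>0$ for $j\in[J]$, with $\sum_jw_j=1$, and define
$$c^*=\inf\{c>0:z(cw)=0\}.$$

**Theorem 1 (Exact threshold).** *Suppose Assumptions 1–4 hold and $\mu n/\sqrt L\to c\in(0,\infty)$.*

*(a) If $c>c^*$, there are constants $\epsilon,\eta,R,C$ such that Algorithm 1 is $\mu$-GDP for all large $L$, and*
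$$\inf_{V\in\Theta}\Pr\{\hat u\ne\perp,\ \rho(\hat u,\Gamma_Q(V))\le C\}\to1 .$$

*(b) If $c<c^*$, there is $r>0$ such that every $\mu$-GDP region $\mathcal C$ of size at most $e^{rL}$ satisfies*
$$\inf_{V\in\Theta}\Pr\{\Gamma_Q(V)\in\mathcal C\}\to0 .$$

Part (b) excludes every estimator with error $o(L)$. It also applies to regions of random size, after replacing oversized regions by the empty set. The lower bound holds even if only the responses are protected, while the algorithm protects whole records.

The ordinary packing argument reveals the responses at some set $S$ and then changes all other records at once. It gives the necessary condition $c\ge c_{\rm pack}$, where
$$c_{\rm pack}=\max_{S\subsetneq[J]}\frac{\sqrt{2H(S)}}{\sum_{j\in[J]\setminus S}w_j}.$$

**Corollary 1 (The loss of one packing step).** *Under Assumption 4, $c_{\rm pack}\le c^*\le2c_{\rm pack}$. On every manifold satisfying Assumption 1, there are one-predictor designs with $c^*/c_{\rm pack}$ arbitrarily close to $2$.*

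### 3.2 ENTROPY PROFILES OF GEODESIC MODELS

For $S\subseteq I$, let $\dim(S)$ be the dimension of the span of $(x_j)_{j\in S}$. Let $\operatorname{comp}(S)$ be the number of connected components of their vector matroid. Thus two indices are in the same component when some minimal linearly dependent subfamily contains both.

**Theorem 2 (Profiles).**

*(a) Suppose Assumption 1 holds, $k=1$, $\Theta=\{v:\|v\|\le1\}$ and all $x_j>0$. Then $f(S)=h\max_{j\in S}x_j$ is an entropy profile.*

*(b) Suppose $\mathcal M=\mathbb H^d$ with $d\ge\max(k,2)$, and $\Theta$ consists of the matrices with all singular values in $[1-1/L,1]$. Then an entropy profile is*
$$f(S)=\int_0^\infty\operatorname{rk}\{j\in S:\|x_j\|>t\}\,dt,\qquad\operatorname{rk}(S)=d\dim(S)-\operatorname{comp}(S).$$

In (b), the lengths of the shooting vectors and the angles between them are nearly known, but their orientation is not. The impossibility statement of Theorem 1 carries over to every larger parameter set.

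### 3.3 POINTWISE REGIONS UNDER A CONTINUOUS DESIGN

Let $k=1$, $\Theta=\{v:\|v\|\le1\}$ and $X\ge0$. Suppose that
$$\frac{\mu n\Pr(X\ge Ls)}{\sqrt{hL}}\to G(s)\quad\text{for every }s>0,\tag{2}$$
where $G$ is finite, locally Lipschitz on $(0,\infty)$ and not identically zero. Define a positive function $\zeta$ and the *horizon* $\tau$ by
$$\zeta'=\frac1\zeta+G',\qquad\zeta(0+)=0,\qquad\zeta(\tau)=G(\tau).\tag{3}$$
Lemma 4 shows that both exist and are unique.

**Theorem 3 (Private horizon).** *Suppose Assumptions 1–3 and (2) hold.*

*(a) For each $t\in(0,\tau)$, there are a constant $C$ and a $\mu$-GDP curve $\hat\gamma$ such that, with probability tending to one uniformly in $v$,*
$$\rho(\hat\gamma(Ls),\gamma_v(Ls))\le C+L(s-t)_+\quad\text{for all }s\ge0 .$$

*(b) For fixed $x\ge t>\tau$, every $\mu$-GDP region for $\gamma_v(Lx)$ of size at most $e^{hL(x-t)}$ has worst-case coverage tending to zero.*

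Consequently, at any fixed confidence level, the minimax radius of a private confidence ball for $\gamma_v(Lx)$ is $L(x-\tau)_++o(L)$. Part (a) attains this radius at all predictor values from one release.

## 4 ILLUSTRATIVE EXAMPLES

**Uniform design.** Let $X$ be uniform on $[0,L]$, with $\mu^2n^2/(hL)\to\beta\in(0,\infty)$. Then $G(s)=\sqrt\beta(1-s)_+$. With $y=\sqrt\beta\,\zeta$, equation (3) integrates on $[0,1]$ to $\beta s=-y-\log(1-y)$. At the horizon $y=\beta(1-\tau)$, so
$$\tau=1-\frac{1-e^{-\beta}}{\beta}.$$
Thus a positive fraction of the curve is lost at every finite $\beta$. For $\beta\ge1$, one packing step gives only $1-\tau\ge1/(2\beta)$, which is asymptotically half of the true loss.

**Unbounded predictors in a fixed model.** Fix $\mu$, and let $\Pr(X\ge x)=x^{-a}$ for $x\ge1$. Taking $L=(\mu^2n^2/h)^{1/(2a+1)}$ gives $G(s)=s^{-a}$. The curve can therefore be located privately up to time
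$$(\tau_a+o(1))\,(\mu^2n^2/h)^{1/(2a+1)},$$
where $\tau_a$ is the horizon for this $G$. Without privacy, the record with the largest predictor locates it up to a time of order $n^{1/a}$, which is polynomially larger. Privacy is thus not asymptotically free here, although $X$ may have any prescribed finite number of moments.

**Volume entropy does not determine the threshold.** In Theorem 2(b), take $k=2$ and three pairwise independent unit vectors with equal weights, and query all three. In every ordering, $H$ decreases by $d-1$, $d-1$ and $1$.

For $d=2$, recursion (1) gives $c^*/\sqrt{2h}=3$. As $d\to\infty$, the mass $m$ per point, in units of $\sqrt{2h}$, must satisfy $\sqrt{(1-m)^2+1}\le2m$. Hence
$$c^*/\sqrt{2h}\to\sqrt7-1,\qquad\text{whereas}\qquad c_{\rm pack}/\sqrt{2h}\to3/2 .$$
Rescaling the metric leaves $hL$ unchanged. Hyperbolic spaces scaled to have the same volume entropy therefore have different thresholds.

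**The number of queries.** In the same model with general $k$, take $J>k$ equally weighted unit design vectors and $q$ unit queries, each family in general position. Then
$$f(Q)=q(d-1)\ \text{ for }q\le k,\qquad f(Q)=dk-1\ \text{ for }q>k .$$
Since $H$ vanishes after $k+1$ design points,
$$\sqrt{2f(Q)}\le c^*\le\frac J{J-k}\sqrt{2f(Q)} .$$
Queries to a released parameter use no further privacy budget. For large $J$, however, a release that answers all of them needs about $\sqrt{(dk-1)/(d-1)}$ times the sample required for one.

## 5 CONCLUDING REMARKS

For the long-range models considered here, the packing argument becomes exact when it is iterated in the worst order. This gives a sharp limit on extending private geodesic inference beyond a fixed neighborhood.

The results are asymptotic in $L$ and do not cover $c=c^*$. They assume a known footpoint and design law. With several predictors, the profile has been computed only for finite designs in hyperbolic space with nearly orthonormal shooting vectors. We make no claim that Algorithm 1 is computationally efficient, and we do not optimize its bounded error.

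## A TECHNICAL PROOFS

We use two geometric facts. First, constant-speed geodesics starting at $o$ satisfy
$$\rho(\gamma(s),\gamma'(s))\le\rho(\gamma(t),\gamma'(t))\qquad(0\le s\le t)\tag{4}$$
(Bridson & Haefliger, 1999, Proposition II.2.2). Second, balls in $\mathcal M$ have at least Euclidean volume. By Assumption 1, for $\delta\le1$, a $\delta$-separated subset of a ball of radius $r$ therefore has at most $\delta^{-d}e^{hr}(2+r)^{O(1)}$ points.

### A.1 AUXILIARY LEMMAS

**Lemma 1 (The recursion).** *Suppose $H([J])=0$.*

*(a) $z_S$ is nonincreasing and 1-Lipschitz in each $m_j$. Replacing $(H,m)$ by $(a^2H,am)$, $a>0$, multiplies it by $a$.*

*(b) If $m_j=0$ for all $j\notin S$, then $z(m)^2=z_S(m)^2+2H(S)$.*

*(c) If $H(S)$ depends only on the largest index in $S$, the increasing ordering attains $z(m)$.*

*Proof.* Each step of (1) is homogeneous, nondecreasing and 1-Lipschitz in $z_{i-1}$, and nonincreasing and 1-Lipschitz in its mass. This gives (a).

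Put $y_i=z_i^2+2H(S_i)$. Then $y_i=\mathsf T(y_{i-1};m_{j_i},H(S_i))$, where
$$\mathsf T(y;m,e)=2e+\big(\sqrt{y-2e}-m\big)_+^2,\qquad y\ge2e .$$
This map is nondecreasing in $y$ and in $e$. It is the identity when $m=0$, and two steps with the same $e$ commute.

For (b), move all indices outside $S$ to the end of an ordering. Their steps are identities, and the value of $e$ at each other step can only increase. Hence some maximizing ordering lists $S$ first.

For (c), suppose a larger index immediately precedes a smaller one. Their steps have the same $e$, so they commute. Swapping the indices can only increase $e$ for the smaller one and changes no other step. Repeated swaps sort the ordering. □

**Lemma 2 (Iterated packing).** *Let $V$ have a prior on a finite set, with a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_K=\sigma(V)$ and an event $\mathcal E\in\sigma(V)$. Let $D_0,\dots,D_K$ be random datasets such that $D_i$ is conditionally independent of $V$ given $\mathcal F_i$, and $D_{i-1},D_i$ differ in at most $n_i$ records. Let $0<\kappa_0\le\dots\le\kappa_K=1$. Suppose every possible output $\mathcal C$ of a $\mu$-GDP mechanism $\mathcal A$ satisfies*
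$$\Pr\{\Gamma_Q(V)\in\mathcal C,\ \mathcal E\mid\mathcal F_i\}\le\kappa_i .$$
*Then $\Pr\{\Gamma_Q(V)\in\mathcal A(D_K),\ \mathcal E\}\le p_K$, where*
$$p_0=1,\qquad p_i=\Psi_{\mu n_i}(p_{i-1}\kappa_{i-1}/\kappa_i).$$

*Proof.* Define the $\mathcal F_i$-measurable test
$$\phi_i(\mathcal C)=\kappa_i^{-1}\Pr\{\Gamma_Q(V)\in\mathcal C,\ \mathcal E\mid\mathcal F_i\}\in[0,1].$$
Conditional independence and the tower property give
$$\mathbb E\,\phi_i(\mathcal A(D_{i-1}))=\frac{\kappa_{i-1}}{\kappa_i}\,\mathbb E\,\phi_{i-1}(\mathcal A(D_{i-1})).$$
Apply group privacy conditionally on $(V,D_{i-1},D_i)$, and then Jensen's inequality:
$$\mathbb E\,\phi_i(\mathcal A(D_i))\le\Psi_{\mu n_i}\big(\mathbb E\,\phi_i(\mathcal A(D_{i-1}))\big).$$
By induction, $\mathbb E\,\phi_i(\mathcal A(D_i))\le p_i$. The case $i=K$ is the claim. □

**Lemma 3 (A criterion for GDP).** *Let $\pi_\lambda$, $\lambda\in[0,1]$, be positive weights on a finite set that are Lipschitz in $\lambda$. Let $P_\lambda$ be their normalization and $\xi=\partial_\lambda\log\pi_\lambda$. Suppose that for almost every $\lambda$ there is a function $T\ge0$ with*
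$$|\xi|\le\mu'T\min\{1,\sqrt{2T/\Lambda}\},\qquad\mathbb E_\lambda e^{T^2/2}\le L^B .\tag{5}$$
*Then $P_1(A)\le\Psi_\mu(P_0(A))$ for all $A$, provided $L\ge L_0(B,\eta)$.*

*Proof.* Let $\mathcal I(p)=\Phi'(\Phi^{-1}(p))$. We use $\mathcal I(p)\ge p/2$ for $p\le1/2$, and $\mathcal I(p)\sim p\sqrt{2\log(1/p)}$ as $p\to0$.

For a set $A$ with $p=P_\lambda(A)>0$, Jensen's inequality gives $\mathbb E_\lambda(T^2\mid A)\le2\log(L^B/p)$. If $\log(1/p)\ge\log^2L$, then
$$\mathbb E_\lambda(|\xi|\mathbf 1_A)\le\mu'p\sqrt{2\log(L^B/p)}\le(1+o(1))\mu'\mathcal I(p).$$
Otherwise,
$$\mathbb E_\lambda(|\xi|\mathbf 1_A)\le\mu'p\sqrt{2/\Lambda}\,\{2\log(L^B/p)\}^{3/4}=o(\mu p).$$
Taking $A$ to be the whole space shows that $\mathbb E_\lambda|\xi|=o(\mu)$. These estimates are uniform in $A$ and $\lambda$.

Since $\partial_\lambda P_\lambda(A)=\mathbb E_\lambda(\xi\mathbf 1_A)-p\,\mathbb E_\lambda\xi$ and $\mu'=(1-\eta)\mu$, we obtain $|\partial_\lambda P_\lambda(A)|\le\mu\mathcal I(p)$ for $p\le1/2$ and large $L$. Passing to complements covers $p>1/2$. Thus $|\partial_\lambda\Phi^{-1}(P_\lambda(A))|\le\mu$ for nontrivial $A$, and integration finishes the proof. □

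**Lemma 4 (The continuous limit).** *The pair $(\zeta,\tau)$ in (3) exists and is unique. Moreover, $\zeta<G$ on $(0,\tau)$ and $\zeta>G$ on $(\tau,\infty)$.*

*Suppose $0<s_1<\dots<s_K=t$, $K\ge2$, and $G(s_{j-1})-G(s_j)=m$ for $2\le j\le K$. Start from any $z_1\in[0,\sqrt{2s_1}]$, and put*
$$\hat z_j=\sqrt{z_{j-1}^2+2(s_j-s_{j-1})},\qquad z_j=(\hat z_j-m)_+ .$$
*Then $|\hat z_K-\zeta(t)|\le m+\sqrt{2s_1}$.*

*Proof.* Since $G'\le0$, every solution has $(\zeta^2)'\le2$. The absolute difference of two solutions is nonincreasing, which gives uniqueness. On an interval where $|G'|\le C$, we have $(\zeta^2)'\ge1$ whenever $\zeta\le1/(2C)$. So the solutions started from $\zeta(a)=a$ stay positive, and are locally bounded away from zero uniformly in small $a$. They are uniformly Cauchy as $a\downarrow0$. Their limit solves the equation and satisfies $\zeta(s)\le\sqrt{2s}$.

Next, $(\zeta-G)'=1/\zeta\ge(2s)^{-1/2}$. Hence $\zeta-G$ increases strictly from $-G(0+)<0$ to infinity.

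Write $\mathsf A_j(z)=\sqrt{z^2+2(s_j-s_{j-1})}$ and $\mathsf S(z)=(z-m)_+$. On $[s_{j-1},s_j]$, both
$$y^+=\zeta+G(s_{j-1})-G\ \ge\ \zeta\qquad\text{and}\qquad y^-=\zeta+G(s_j)-G\ \le\ \zeta$$
have derivative $1/\zeta$. Therefore $(y^+)^2$ has derivative at least $2$, and $(y^-)_+^2$ has derivative at most $2$. Integrating gives
$$\mathsf S\mathsf A_j\,\zeta(s_{j-1})\le\zeta(s_j)\le\mathsf A_j\mathsf S\,\zeta(s_{j-1}).$$
Starting the recursion at $\zeta(s_1)$ thus gives $z_K\le\zeta(t)$, so $\hat z_K\le\zeta(t)+m$. Starting it at $\mathsf S\zeta(s_1)$ gives $\hat z_K\ge\zeta(t)$. Both starting values lie in $[0,\sqrt{2s_1}]$, and all the maps are 1-Lipschitz. □

### A.2 PROOF OF THEOREM 1

We prove both directions in a form that also applies to continuous designs.

**Proposition 1 (Achievability).** *Suppose Assumptions 1, 3 and 4 hold. Let the records be i.i.d. pairs consisting of a label in $\{0,\dots,J\}$ and a point of $\mathcal M$. For each $j\ge1$, suppose that*

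- *$\mu n\Pr(\text{label}=j)/\sqrt L\to m_j<\infty$, and*
- *given label $j$, the distance from the point to $\gamma_V(Lx_j)$ is tight, uniformly in $V$ and $L$.*

*If $z((1-\epsilon)m)=0$ for some $\epsilon\in(0,1)$, the conclusion of Theorem 1(a) holds. Here Algorithm 1 treats label $j$ as predictor $Lx_j$ and ignores label $0$.*

*Proof.* For $S\subseteq[J]$ and $y\in\mathcal M^S$, property (P1) with $S'=S\cup Q$ implies
$$\#\{u\in U:\ \rho(\Gamma_Q(V),u)\le1\text{ for some }V\text{ with }\rho(\Gamma_S(V),y)\le2R\}\le e^{LH(S)}L^{O(1)}.\tag{6}$$
Direct calculation also gives, for $y\ge0$,
$$y-\Lambda\le g(y)\le y,\qquad0\le g'(y)\le\min\{1,\sqrt{2g(y)/\Lambda}\}.$$

**Step 1: privacy.** Take any two adjacent datasets. Interpolate between them by counting the old record with weight $1-\lambda$ and the new record with weight $\lambda$. Each $Z(u)$ is then a minimum of finitely many Lipschitz functions of $\lambda$, one for each possible set of supporting records. For almost every $\lambda$, its derivative equals that of a minimizing branch.

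Fix such a $\lambda\in(0,1)$ and such a branch for each $u$. Let $S=S(u)$ be the set of labels of its supporting records. By Lemma 1(b), along this branch
$$Z^2=\tilde z_S^2+2(1+\epsilon)LH(S).$$
Removing weight raises $\tilde z_S$ at rate at most $\mu'$, and adding weight lowers it at rate at most $\mu'$. The two effects have opposite signs, so $|\partial_\lambda\tilde z_S|\le\mu'$.

Choose one supporting record for each label in $S$. There are at most $(n+2)^J$ possible choices. By (6), the number of $u$ with $S(u)=S$ is therefore at most $e^{LH(S)}L^{O(1)}$. We now define $T$ in (5).

*If $H(S)=0$,* put $T=g(Z)$. Here $Z=\tilde z_S$, so $|\xi|\le\mu'g(Z)g'(Z)$, which gives the first bound in (5). Also $\pi(u)e^{T^2/2}=1$, and there are only $L^{O(1)}$ such $u$.

*If $H(S)>0$,* put $T^2=\tilde z_S^2+\epsilon LH(S)$. Then $T\ge\Lambda$ for large $L$, and
$$|\xi|\le Z\,|\partial_\lambda Z|\le\mu'\tilde z_S\le\mu'T .$$
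Since $Z\le\tilde z(0)=O(\sqrt L)$, we have $g(Z)^2\ge Z^2-o(L)$. Hence
$$\pi(u)e^{T^2/2}\le\exp\{-(1+\epsilon/2)LH(S)+o(L)\},$$
and the sum over all such $u$ is exponentially small.

Set $T(\perp)=0$. The total weight is at least $1/L$, so $\mathbb E_\lambda e^{T^2/2}\le L^{O(1)}$ uniformly over datasets. Lemma 3 proves that the algorithm is $\mu$-GDP for large $L$.

**Step 2: accuracy.** Let $V_0$ be the true parameter. Choose $\eta\le\epsilon/6$ so small that, for every positive value $e$ of $H$,
$$\sqrt{2(1+\epsilon)e}-\eta(1+\|m\|_1)>\sqrt{(2+\epsilon)e}.\tag{7}$$
Call a record with nonzero label *good* if it supports $V_0$, and *bad* otherwise. Choose $R$ so that, given its label, a record is bad with probability at most $\eta$.

Counts multiplied by $\mu/\sqrt L$ have variance $O(\mu/\sqrt L)$. So, with probability tending to one uniformly in $V_0$,

- $N_j(V_0)\ge(1-\eta)^3m_j\sqrt L$ for all $j$, and
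- $\mu$ times the number of bad records is at most $\eta(1+\|m\|_1)\sqrt L$.

We work on this event. Since $(1-\eta)^3/\sqrt{1+\epsilon}\ge1-\epsilon$, Lemma 1(a) gives $\tilde z(N(V_0))=0$. Thus some $u$ within distance one of $\Gamma_Q(V_0)$ has weight one.

For any $u\in U$, take a minimizer $V$ in Step 3 of the algorithm. Let $S$ now be the set of labels of the good records that support $V$. Then $\rho(\Gamma_S(V),\Gamma_S(V_0))\le2R$. If $H(S)=0$, property (P2) places $u$ within bounded distance of $\Gamma_Q(V_0)$.

If $H(S)>0$, remove the contribution of the bad records from $N(V)$. Lemma 1(a,b) gives
$$Z(u)\ge\sqrt{2(1+\epsilon)LH(S)}-\eta(1+\|m\|_1)\sqrt L .$$
By (7), $\pi(u)\le e^{-(1+\epsilon/2)LH(S)}$ for large $L$. By (6), these candidates have exponentially small total weight. The weight of $\perp$ is $1/L$, so the output is accurate with probability tending to one. □

**Proposition 2 (Converse).** *Suppose Assumptions 1–3 hold and $f$ is an entropy profile on $I\supseteq Q$. Let $r\ge0$ and $\varnothing=S_0\subseteq S_1\subseteq\dots\subseteq S_{K-1}\subseteq I$. Partition the predictor values into groups $1,\dots,K$ with*
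$$\limsup\ \mu n\Pr(X\in\text{group }i)/\sqrt L\le m_i\in[0,\infty].$$
*Suppose that, for $x$ in group $i<K$ and all $V,V'\in\Theta$,*
$$\rho(\gamma_V(x),\gamma_{V'}(x))\le\rho(\Gamma_{S_i}(V),\Gamma_{S_i}(V')).\tag{8}$$
*Put $e_i=(H(S_i)-r)_+$ for $i<K$ and $e_K=0$. Run (1) with masses $m_i$ and with $e_i$ in place of $H(S_i)$. If $z_K>0$, every $\mu$-GDP region of size at most $e^{rL}$ has worst-case coverage tending to zero.*

*Proof.* **Step 1: the prior.** By (P3), choose a finite $\Theta_0\subset\Theta$ whose images under $\Gamma_I$ are 1-separated, with $|\Theta_0|\ge e^{Lf(I)}L^{-O(1)}$. Let $V$ be uniform on $\Theta_0$.

Put $\delta=1/(nL)$, and partition $\mathcal M$ into the Voronoi cells of a maximal $\delta$-separated set. Each cell has diameter at most $2\delta$, and a unit ball meets $L^{O(1)}$ cells. For $i<K$, let $\mathcal F_i$ be generated by the cells that contain the coordinates of $\Gamma_{S_i}(V)$. Let $\mathcal F_K=\sigma(V)$.

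By (P1), $\mathcal F_i$ has at most $e^{Lf(S_i)}L^{O(1)}$ atoms for $i<K$. Let $\mathcal E$ be the event that, for every $i<K$, the atom containing $V$ has at least $|\Theta_0|e^{-Lf(S_i)}L^{-B}$ elements. For a large constant $B$, we have $\Pr(\mathcal E)\to1$.

Again by (P1), an atom of $\mathcal F_i$ contains at most $e^{L(f(I)-f(S_i\cup Q))}L^{O(1)}$ parameters whose target lies in a given unit ball. Thus every region of size at most $e^{rL}$ satisfies the hypothesis of Lemma 2 with
$$\kappa_i=\min\{1,\ L^{B'}e^{-L(H(S_i)-r)}\}\quad(i<K),\qquad\kappa_K=1,$$
for a constant $B'$.

**Step 2: the datasets.** Choose a representative parameter in every atom of every $\mathcal F_i$. For a record in group $i$, draw its response under the representative of the $\mathcal F_i$-atom of $V$. Call the resulting dataset $D_K$. By (8) and Assumption 2, its law is within total variation $O(n\delta)=o(1)$ of the true data law under $V$.

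Obtain $D_i$ from $D_K$ by setting the responses in groups $i+1,\dots,K$ equal to $o$. Conditionally on the predictors, these datasets satisfy the hypotheses of Lemma 2, with $n_i$ the size of group $i$. By Chebyshev's inequality, $\mu n_i\le(m_i+o(1))\sqrt L$ with probability tending to one.

**Step 3: the recursion.** We have $\kappa_{i-1}/\kappa_i=e^{-L(e_{i-1}-e_i)+o(L)}$. Since $\Phi^{-1}(p)\sim-\sqrt{2\log(1/p)}$ as $p\to0$, induction in Lemma 2 yields
$$p_i\le\exp\{-Lz_i^2/2+o(L)\}.$$
When $m_i=\infty$, this is just the bound $p_i\le1$. Hence $p_K\to0$. Adding $\Pr(\mathcal E^c)$, the probability of atypical group sizes and the total variation error shows that the prior-averaged coverage tends to zero. □

*Proof of Theorem 1.* If $c>c^*$, then $z((1-\epsilon)cw)=0$ for small $\epsilon$, and Proposition 1 applies.

If $c<c^*$, some ordering has a positive final value in (1) with $m=cw$. By continuity, this remains true when $H$ is replaced by $(H-r)_+$ for small $r>0$. Apply Proposition 2 with one group for each design point, taken in that order. Condition (8) is immediate. □

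### A.3 PROOF OF COROLLARY 1

Use an ordering that lists $S$ first. In the notation of Lemma 1, $y_{|S|}\ge2H(S)$. Each later step lowers $\sqrt{y_i}$ by at most its mass, because $\mathsf T(y;m,e)\ge\mathsf T(y;m,0)$. This proves $c^*\ge c_{\rm pack}$.

For the upper bound, put $m=c_{\rm pack}w$ and fix any ordering. Let $M_i=\sum_{j\in[J]\setminus S_i}m_j$, so that $2H(S_i)\le M_i^2$. Run (1) with masses $2m$. We claim that $y_i\le2M_i^2$, which holds for $i=0$. Put $b=\{2M_i^2-2H(S_i)\}^{1/2}\ge M_i$. The induction hypothesis gives
$$y_{i-1}-2H(S_i)\le2(M_i+m_{j_i})^2-2H(S_i)\le(b+2m_{j_i})^2 .$$
Thus $z_i\le b$, which proves the claim. At $i=J$ it gives $z_J=0$.

For sharpness, use Theorem 2(a) and fix $a\in(0,1)$. For $j<J$, take $2hx_j=1-a^{2j}$ and $w_j=a^{j-1}(1-a)$. Take $2hx_J=1$, $w_J=a^{J-1}$ and $Q=\{J\}$. Then $c_{\rm pack}=1$.

Run (1) in increasing order with masses $cw$, and put $\alpha_j=z_j/a^j$. For $1\le j<J$, the Cauchy–Schwarz inequality gives
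$$a\alpha_j\ge\sqrt{\alpha_{j-1}^2+1-a^2}-c(1-a)\ge a\alpha_{j-1}+(1-a)(1+a-c).$$
If $c<1+a$, then $\alpha_{J-1}>c$ for large $J$, and hence $z_J>0$. Letting $a\uparrow1$ finishes the proof. □

### A.4 PROOF OF THEOREM 2

**Part (a).** The function $f$ is nondecreasing and submodular. Let $a$ and $b$ be the largest $x_j$ in $S$ and $S'$, with value zero for the empty set. By (4), distances between images under $\Gamma_{S'}$ equal the distances at time $Lb$. For the parameters in (P1), the point $\gamma_v(Lb)$ lies in a ball of radius $L(b-a)+R$. This proves (P1) and (P2). For $S'=I$, the point $\gamma_v(Lb)$ ranges over all of $B(o,Lb)$, so Assumption 1 gives (P3).

**Part (b). Step 1: ranks.** Regard $\mathbb R^k$ as a subspace of $\mathbb R^d$. For $A\in\mathbb R^{d\times k}$, let $\lambda_j(A)$ be the component of $Ax_j$ orthogonal to $x_j$.

The maps $(\lambda_j)_{j\in S}$ depend only on the restriction of $A$ to the span of $(x_j)_{j\in S}$, which has $d\dim(S)$ free parameters. They vanish exactly when $Ax_j=a_jx_j$ for all $j\in S$ and some scalars $a_j$. Applying $A$ to a minimal linear dependence shows that $a_j$ is constant on each matroid component. Conversely, the spans of the components form a direct sum, so these constants can be chosen freely.

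Hence $(\lambda_j)_{j\in S}$ has rank $\operatorname{rk}(S)$. It follows that $\operatorname{rk}$, and therefore $f$, is nondecreasing and submodular.

**Step 2: volumes.** Define
$$\mathcal B_S=\{A:\|A\|\le1,\ \|\lambda_j(A)\|\le e^{-L\|x_j\|}\text{ for all }j\in S\}.$$
Choose a basis greedily among the scalar coordinates of these $\lambda_j$, in decreasing order of $\|x_j\|$. Complete it to a basis of the dual space by entries of $A$. Each omitted coordinate is a fixed linear combination of chosen coordinates whose constraints are at least as tight. So, in this basis, $\mathcal B_S$ lies between two constant multiples of a box, and
$$\operatorname{vol}(\mathcal B_S)\asymp e^{-Lf(S)}.$$

Let $\Theta^+$ consist of the matrices with singular values in $[1-2/L,1+1/L]$. For $V_0\in\Theta$, put
$$B_S(V_0,R)=\{V\in\Theta^+:\rho(\Gamma_S(V),\Gamma_S(V_0))\le R\}.$$
Complete $V_0$ to a $d\times d$ matrix $F$ by appending an orthonormal basis of the orthogonal complement of its range. Then $F$ and $F^{-1}$ are uniformly bounded. Write $V=V_0+FA$, so that $Vx_j=F(x_j+Ax_j)$. The angle $\alpha_j$ between $Vx_j$ and $V_0x_j$ satisfies $\sin\alpha_j\asymp\|\lambda_j(A)\|$.

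The two fitted points at $Lx_j$ have distances $r,r'=L\|x_j\|+O(1)$ from $o$. Their mutual distance satisfies
$$\cosh\rho=\cosh(r-r')+\sinh r\,\sinh r'\,(1-\cos\alpha_j).\tag{9}$$
Hence, for fixed $R>0$ and suitable constants $c_R,C_R>0$,
$$V_0+(c_R/L)F\mathcal B_S\ \subseteq\ B_S(V_0,R)\ \subseteq\ V_0+C_RF\mathcal B_S .$$
The volume of $B_S(V_0,R)$ is therefore $e^{-Lf(S)}$ up to polynomial factors, uniformly in $V_0$.

**Step 3: the profile conditions.** For (P1), take parameters $V_1,V_2,\dots$ in the stated set whose images under $\Gamma_{S'}$ are 1-separated. The sets $B_{S'}(V_i,1/3)$ are disjoint and lie in $B_S(V_1,2R+1)$. Comparing volumes gives the bound.

For (P3), a maximal 1-separated family yields sets $B_I(V_i,1)$ that cover $\Theta$. Since $\operatorname{vol}(\Theta)\ge L^{-O(1)}$, the family has the required size.

For (P2), suppose $f(S')=f(S)$ and $i\in S'$. The two rank integrands agree at every level. So $\lambda_i$ is a fixed linear function of the $\lambda_j$ with $j\in S$ and $\|x_j\|\ge\|x_i\|$. On $B_S(V_0,2R)$, this gives $\sin\alpha_i=O(e^{-L\|x_i\|})$.

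The same dependence forces $x_i$ to lie in the span of $(x_j)_{j\in S}$. Since $(V-V_0)x_j=O(1/L)$ for $j\in S$, we also have $(V-V_0)x_i=O(1/L)$, so $\alpha_i$ is acute. Equation (9) now bounds the distance at $Lx_i$ by a constant. □

### A.5 PROOF OF THEOREM 3

We use the profile in Theorem 2(a). By homogeneity, we measure masses and values of $z$ in units of $\sqrt h$. For any $t>0$, continuity of $G$ allows a grid as in Lemma 4 with $s_1$ and $m$ arbitrarily small: first choose $s_1$, and then take $K$ large.

**Part (a).** Since $\zeta(t)<G(t)$, choose the grid so that
$$\zeta(t)+m+\sqrt{2s_1}<G(t).$$
Take $s_1,\dots,s_K$ as design points and $s_K=t$ as the query. Give a record the largest label $j$ with $Ls_j\le X$, or label $0$ if there is none. For $j\ge1$, replace its response by the point at fraction $Ls_j/X$ of the segment from $o$ to $Y$. By (4), this point is within $\rho(Y,\gamma_v(X))$ of $\gamma_v(Ls_j)$. The transformation acts on each record separately, so it preserves adjacency.

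The limiting masses are $m,\dots,m,G(t)$. By Lemma 1(c), the increasing ordering attains $z$. Lemma 4 gives $\hat z_K<G(t)$ for that ordering, and this strict inequality persists when all masses are reduced slightly. Proposition 1 therefore yields a $\mu$-GDP point $\hat u$ within bounded distance of $\gamma_v(Lt)$.

Let $\hat\gamma$ run geodesically from $o$ to $\hat u$ during $[0,Lt]$ and remain at $\hat u$ afterwards. On failure, or when $L$ is too small for the privacy bound, output the constant curve at $o$. The claim follows from (4) and $\|v\|\le1$.

**Part (b).** Since $\zeta(t)>G(t)$, choose the grid so that
$$\zeta(t)-m-\sqrt{2s_1}>G(t)+m .$$
Apply Proposition 2 with $I=\{s_1,\dots,s_{K-1},x\}$, $Q=\{x\}$, $S_i=\{s_1,\dots,s_i\}$ and $r=h(x-t)$. Use the groups
$$[0,Ls_1],\quad(Ls_1,Ls_2],\quad\dots,\quad(Ls_{K-2},Ls_{K-1}],\quad(Ls_{K-1},\infty).$$
Condition (8) follows from (4), and $e_i=h(t-s_i)$ for $1\le i\le K$. The masses may be taken to be $\infty,m,\dots,m,G(t)+m$. The recursion is thus that of Lemma 4 with $z_1=0$, and its final value is
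$$(\hat z_K-G(t)-m)_+>0 .$$
Proposition 2 gives the claim. □
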